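# A Short Proof of the Coherence Bound for Sensing Matrices from Algebraic Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Gao, Ge, and Zhang associate a binary sensing matrix with a smooth projective curve over a finite field, a set $\mathcal P$ of rational points, and a divisor $G$ supported outside $\mathcal P$. Their main theorem bounds its coherence by $\deg(G)/|\mathcal P|$. Their proof is a reduction to the theorem that principal divisors have degree zero, which carries all the difficulty. We give a direct proof from interpolation and one comparison of dimensions. It uses neither that theorem nor the genus, degrees of function field extensions, or asymptotic estimates. The divisor $G$ need not be effective, and its support may contain points of any degree.**

***Index Terms*—Algebraic curve, coherence, compressed sensing (CS), deterministic construction, Goppa bound, interpolation.**

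## I. INTRODUCTION

Compressed sensing (CS) seeks to recover a sparse vector $x\in\mathbb R^n$ from $\Phi x$, where $\Phi$ is an $m\times n$ matrix and $m$ is much smaller than $n$. A standard sufficient condition for recovery is the restricted isometry property (RIP) of Candès and Tao [3]. For an explicit matrix with unit columns $\phi_1,\dots,\phi_n$, $n\ge2$, the RIP is usually certified through the *coherence*

$$\mu(\Phi)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|,$$

since the restricted isometry constant of order $k$ is at most $(k-1)\mu(\Phi)$ [2, Proposition 1].

In [5], DeVore obtains matrices of small coherence from the graphs of polynomials over a finite field. In [10], Li, Gao, Ge, and Zhang replace the polynomials by a Riemann–Roch space $\mathcal L(G)$, evaluated on a set $\mathcal P$ of rational points outside the support of $G$. Their main result [10, Theorem 3.2] is the bound $\mu(\Phi)\le\deg(G)/|\mathcal P|$, the counterpart of Goppa's distance bound for codes [7]. In [4], Chen extends the construction to varieties of higher dimension.

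The proof in [10] takes only a few lines because it invokes the implication

$$\mathcal L(D)\ne\{0\}\quad\Longrightarrow\quad\deg(D)\ge0. \tag{1}$$

This is equivalent to the theorem that a nonzero function has as many zeros as poles. It is also the whole content of the coherence bound (see Section III-B), so a complete proof of the bound must account for it.

Several proofs of (1) are classical. The usual elementary one, as given in [11], starts with weak approximation and a bound on the codimension of one Riemann–Roch space in another. It then proves, for a nonconstant element $h$ of the function field $F$, that

$$\deg(\text{zeros of }h)\le[F:\mathbb F_q(h)]\le\deg(\text{poles of }h). \tag{2}$$

For the first inequality, one constructs a family of functions and shows by a valuation argument that it is linearly independent over $\mathbb F_q(h)$ [11, Proposition 1.3.3]. For the second, one multiplies a basis of $F/\mathbb F_q(h)$ by $1,h,\dots,h^j$ and compares dimensions as $j\to\infty$ [11, Theorem 1.4.11]. In [8, Section II.6], the theorem is derived from the theory of finite morphisms, and in [6, Chapter 14] from Bézout's theorem. It also follows by comparing Euler characteristics of linearly equivalent divisors, once the genus is known to be finite.

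In this paper, we keep only the two preliminary tools of the elementary proof, and we prove both. The two main steps (2) are replaced by the single line (5) below. The point is that a comparison of the Euler characteristic type needs an exact dimension count for just one finite set of vanishing conditions, and interpolation already provides that count.

The closest earlier argument known to us is that of Høholdt, van Lint, and Pellikaan [9, Section 5]. They bound the number of zeros of $h$ by the codimension of the ideal $(h)$ in a ring with a weight function, and they compute this codimension in a numerical semigroup. This treats divisors supported at one rational point. The idea of playing interpolation against the multiples of $h$ is already present there. Our version needs no semigroup and applies to arbitrary divisors. We have not seen it in print, although its ingredients are classical and the theorem itself is not new.

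Section II fixes notation and proves the two tools. Section III proves the coherence bound. Section IV illustrates the argument on two curves, and Section V concludes.

## II. BACKGROUND

### A. Background on Algebraic Curves

Throughout, $\mathcal X$ is a smooth, projective, absolutely irreducible curve over $\mathbb F_q$, and $F$ is its function field. A *point* means a closed point, and all dimensions are over $\mathbb F_q$. The local ring $\mathcal O_P$ at a point $P$ is a discrete valuation ring. We write $\nu_P$ for its valuation and fix a uniformizer $t_P$. Its residue field has $q^{\deg(P)}$ elements, and $P$ is *rational* if $\deg(P)=1$.

Beyond these definitions, we use only three basic properties of a projective curve.

1. A function has finitely many poles, since it is regular on a nonempty open set.
2. A function without poles lies in $\mathbb F_q$ [11, Corollary 1.1.20].
3. If $P\ne Q$, some function is regular at $P$ and has a pole at $Q$. Indeed, take $a/b$, where $b$ is a homogeneous form vanishing at $Q$ but not at $P$, and $a$ is the power of the same degree of a coordinate that is nonzero at $Q$.

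A divisor is a finite sum $D=\sum_P D_P\,P$ with integer coefficients. Its support is $\operatorname{supp}(D)=\{P:D_P\neq0\}$, its degree is $\sum_P D_P\deg(P)$, and it is *effective* if all $D_P\ge0$. Put

$$\mathcal L(D)=\{f\in F:\nu_P(f)\ge-D_P\text{ for all }P\},\qquad \ell(D)=\dim\mathcal L(D).$$

For an effective divisor $B$, let

$$R_B=\prod_{P\in\operatorname{supp}(B)}\mathcal O_P/t_P^{B_P}\mathcal O_P .$$

Each quotient $t_P^i\mathcal O_P/t_P^{i+1}\mathcal O_P$ is a copy of the residue field, so $\dim R_B=\deg(B)$. The first tool is the standard count of linear conditions (cf. [11, Lemma 1.4.8]).

**Lemma 2.1:** For every divisor $E$, the dimension $\ell(E)$ is finite, and

$$\ell(E-B)\ge\ell(E)-\deg(B)$$

for every effective divisor $B$.

*Proof:* The linear map

$$\mathcal L(E)\to R_B,\qquad f\mapsto\big(t_P^{E_P}f \bmod t_P^{B_P}\big)_P \tag{3}$$

has kernel $\mathcal L(E-B)$, which therefore has codimension at most $\deg(B)$. If $E$ is effective, taking $B=E$ and using $\mathcal L(0)=\mathbb F_q$ shows that $\ell(E)$ is finite. Any other $\mathcal L(E)$ is contained in the space of an effective divisor. ∎

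### B. Interpolation on Algebraic Curves

The second tool says that any fixed set of vanishing conditions becomes independent when enough poles are allowed elsewhere. It is a form of the Chinese remainder theorem, or of weak approximation [1], [11, Theorem 1.3.1]. The proof below is the usual one, with the Frobenius map supplying explicit interpolating functions.

**Lemma 2.2:** For every effective divisor $A$, there is a divisor $E$ such that

$$\ell(E-A)=\ell(E)-\deg(A).$$

*Proof:* We may assume that $S=\operatorname{supp}(A)$ is nonempty. Let $N=q^d$, where $d$ is the product of the degrees of the points of $S$. Then $c^N=c$ in each of their residue fields. Hence, for $y\in F$, the function $1/(y^N-y+1)$ takes the value $1$ at the points of $S$ where $y$ is regular, and the value $0$ at those where $y$ has a pole.

For distinct $P,Q\in S$, choose $y_{PQ}$ regular at $P$ with a pole at $Q$. Then

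$$e_P=\prod_{Q\in S\setminus\{P\}}\frac1{y_{PQ}^N-y_{PQ}+1}$$

equals $1$ at $P$ and $0$ at the other points of $S$. Given $r_P\in\mathcal O_P$ for each $P\in S$, put $u=\sum_{P\in S}e_P^Mr_P$, where $M$ is a power of $q$. We have

$$u-r_P=(e_P-1)^Mr_P+\sum_{Q\in S\setminus\{P\}}e_Q^Mr_Q .$$

Thus $\nu_P(u-r_P)\ge M+\min_{Q\in S}\nu_P(r_Q)$, and we may choose $M$ so that this is at least $A_P$ for all $P\in S$.

Every element of the finite set $R_A$ is therefore represented by a function with no pole in $S$. Choose one such function for each element, and let $E$ be the sum of their pole divisors. These functions lie in $\mathcal L(E)$, and $E_P=0$ for $P\in S$. So the map (3), with $A$ in place of $B$, is onto. Its kernel is $\mathcal L(E-A)$, and the equality follows. ∎

## III. MAIN RESULT

### A. Review of DeVore's Construction

The columns of DeVore's matrix are the indicator vectors of the graphs of the polynomials of degree at most $s$ over $\mathbb F_q$. His coherence bound $s/q$ expresses the fact that a nonzero such polynomial $h$ has at most $s$ roots. The familiar proof divides out one linear factor for each root, and a general curve has no such factors.

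There is another proof, which uses only multiplication. Suppose $h$ has $z$ roots in $\mathbb F_q$, and fix $e\ge\max(s,z)$. By Lagrange interpolation, the polynomials of degree at most $e$ that vanish at these roots form a space of dimension $e+1-z$. This space contains the products $hu$ with $\deg(u)\le e-s$, which form a space of dimension $e+1-s$. Hence $z\le s$. This argument carries over to every curve.

### B. Main Construction and Its Coherence

We recall the construction of [10]. Let $\mathcal P$ be a nonempty set of rational points of $\mathcal X$, and let $G$ be a divisor with $\operatorname{supp}(G)\cap\mathcal P=\emptyset$. Each $f\in\mathcal L(G)$ defines a map $\mathcal P\to\mathbb F_q$. Let $v_f\in\{0,1\}^{\mathcal P\times\mathbb F_q}$ be the indicator vector of its graph:

$$v_f(P,a)=\begin{cases}1,&\text{if }f(P)=a,\\0,&\text{otherwise.}\end{cases}$$

Let $\Phi$ be the $q|\mathcal P|\times q^{\ell(G)}$ matrix with columns $v_f/\sqrt{|\mathcal P|}$, $f\in\mathcal L(G)$. If $\ell(G)=0$, there is only one column and no inner product to bound.

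**Theorem 3.1 ([10, Theorem 3.2]):** Let $\mathcal P$ be a nonempty set of rational points of $\mathcal X$, and let $G$ be any divisor with $\operatorname{supp}(G)\cap\mathcal P=\emptyset$ and $\ell(G)\ge1$. Then $\Phi$ has unit columns, and

$$\mu(\Phi)\le\frac{\deg(G)}{|\mathcal P|}. \tag{4}$$

*Proof:* The inner product $\langle v_f,v_g\rangle$ counts the points of $\mathcal P$ at which $f$ and $g$ agree. In particular, the columns of $\Phi$ have unit norm. Let $f\ne g$, and let $Z$ be the sum of these points, so that $\langle v_f,v_g\rangle=\deg(Z)$. Since $\mathcal P$ avoids $\operatorname{supp}(G)$, the nonzero function $h=f-g$ lies in $\mathcal L(G-Z)$.

Write $G-Z=B-A$ with $A$ and $B$ effective, and choose $E$ for $A$ by Lemma 2.2. Multiplication by $h$ maps $\mathcal L(E-B)$ injectively into $\mathcal L(E-A)$. Together with Lemma 2.1, this gives

$$\ell(E)-\deg(B)\;\le\;\ell(E-B)\;\le\;\ell(E-A)\;=\;\ell(E)-\deg(A). \tag{5}$$

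Hence $\deg(A)\le\deg(B)$, that is, $\deg(Z)\le\deg(G)$. Dividing by $|\mathcal P|$ gives (4). ∎

No upper bound on $\deg(G)$ is needed. The estimate is useful when $\deg(G)<|\mathcal P|$, and it then also shows that the columns are distinct.

We remark that quoting (1) would amount to assuming the theorem. Indeed, (1) with $D=G-Z$ is exactly the inequality just proved. Conversely, since coherence is nonnegative, (4) with $G=D$ gives (1) for every divisor $D$ whose support misses a rational point. The count (5) in fact proves (1) for all divisors, because it uses only a nonzero element of $\mathcal L(B-A)$. Applying it to $h\in\mathcal L(-\operatorname{div}h)$ and $h^{-1}\in\mathcal L(\operatorname{div}h)$ yields $\deg(\operatorname{div}h)=0$ as a by-product.

## IV. EXAMPLES

The examples below exhibit the auxiliary divisor $E$ and show that equality can hold in (4). They use standard descriptions of the curves [11, Chapter 6] and play no part in the proof.

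### A. Elliptic Curves

Consider $y^2+y=x^3+x$ over $\mathbb F_2$, with point at infinity $O$. The space $\mathcal L(sO)$ has as a basis the monomials $x^iy^j$ with $i\ge0$, $j\in\{0,1\}$, and $2i+3j\le s$. Put $P=(0,0)$ and $Q=(1,0)$, and take

$$\mathcal P=\{P,(0,1),(1,1)\},\qquad G=3O-2Q .$$

This divisor is not effective. The function $h=y$ lies in $\mathcal L(G)$, and its only zero in $\mathcal P$ is $P$. So we may take $A=P+2Q$ and $B=3O$.

Here $R_A\cong\mathbb F_2[x]/(x(x+1)^2)$ is spanned by $1,x,x^2$, and therefore $E=4O$ satisfies Lemma 2.2. Multiplication by $y$ maps $\mathcal L(E-B)=\mathbb F_2$ onto $\mathcal L(E-A)=\mathbb F_2\,y$, and (5) reads $4-3\le1\le1=4-3$. The columns indexed by $0$ and $y$ attain the bound $1/3$.

### B. Hermitian Curves

Let $q=r^2$, and consider $y^r+y=x^{r+1}$ over $\mathbb F_q$. The functions $x$ and $y$ have poles only at the point at infinity $O$, of orders $r$ and $r+1$. Let $\mathcal P$ consist of the $r^3$ affine rational points, of which $r$ lie above each value of $x$ in $\mathbb F_q$.

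For $1\le t<q$, take $G=trO$ and $h=\prod_{i=1}^t(x-\alpha_i)$ with distinct $\alpha_i\in\mathbb F_q$. Then $Z$ consists of $tr$ points, and we take $A=Z$ and $B=G$. Lagrange interpolation, first in $x$ and then in $y$ on each fiber, shows that the monomials $x^iy^j$ with $0\le i<t$ and $0\le j<r$ span $R_A$. Hence

$$E=\big((t-1)r+r^2-1\big)O$$

satisfies Lemma 2.2. The columns indexed by $0$ and $h$ attain (4), so $\mu(\Phi)=t/q$.

## V. CONCLUSION

We have proved the coherence bound of Li, Gao, Ge, and Zhang in full generality without assuming that principal divisors have degree zero. Vanishing along $B$ imposes at most $\deg(B)$ conditions, vanishing along $A$ imposes exactly $\deg(A)$ conditions on a suitable space, and multiplication by a nonzero function is injective. These three facts give the bound. The Riemann–Roch theorem enters the construction only when one wishes to evaluate the number of columns $q^{\ell(G)}$.
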